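\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tmix}{t_{\rm mix}}

\begin{document}

\title{Flow coupling and mixing times of finite\\ flow-monotone networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate conditions which make the flows of a queueing network stochastically
monotone also bound the time that the network needs to reach equilibrium. This
paper proves this for finite irreducible Markov networks whose states are the
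flow counters up to a common shift, such as tandem lines, cycles and fork--join
networks. If such a network is flow monotone and has $m$ links, state space
diameter $B$ and asymptotic flow variance $\sigma^2>0$, then its mixing time is
$O(B^2\sigma^{-2}\log^2(mB))$. Links may carry flow in both directions. For
one-way flows with throughput $\theta$ the mixing time is $O(mB^2/\theta)$, and
this order is attained by tandem lines. The constants are absolute, and no
reversibility, homogeneity or drift condition is needed. As an application, the
equilibrium of an exponential tandem line with blocking and monotone rates can
be sampled exactly in expected time polynomial in the total buffer capacity and
in the ratio of the largest to the smallest rate.
\end{abstract}

\section{Introduction}

\subsection{From ordering of flows to mixing of populations}

Finite-buffer networks rarely have a tractable equilibrium distribution. Their
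performance is therefore either bounded by comparison with a simpler network or
estimated by simulation. For the first purpose, Leskel\"a~\cite{Leskela} gave
conditions on the rates of two open linear networks under which their flow
counting processes can be coupled in an ordered way, and asked for an analysis
of two-way flows and more general topologies. For the second purpose one must
know how long a network remembers its initial state.

This paper shows that the first tool answers the second question. Call a network
\emph{flow monotone} if the flow coupling keeps two copies of it ordered. We
study finite irreducible networks whose states are the flow counters up to a
common shift, so that all $m$ links have the same throughput $\theta$ and the
same asymptotic flow variance $\sigma^2$. Let $B$ be the diameter of the state
space, which for a tandem line is the total buffer capacity. We prove that every
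flow-monotone network of this kind with $\sigma^2>0$ has mixing time
\begin{equation}
 \label{eq:IntroTwoWay}
 \tmix = O\Big(\frac{B^2}{\sigma^2}\,\log^2 (mB)\Big)
\end{equation}
(Theorem~\ref{the:TwoWay}). If flows go one way only, then
\begin{equation}
 \label{eq:IntroOneWay}
 \tmix = O\Big(\frac{mB^2}{\theta}\Big)
\end{equation}
(Theorem~\ref{the:OneWay}). Thus a one-way network forgets its initial state
after passing $O(mB^2)$ jobs, whatever its rates are. Over the class of networks
considered, \eqref{eq:IntroOneWay} is optimal, and \eqref{eq:IntroTwoWay} is
optimal up to the logarithms (Theorem~\ref{the:Sharp}).

Earlier bounds for nonreversible networks use additional structure. Anselmi and
Gaujal~\cite{AG} obtained polynomial coupling times for finite-buffer networks
under a drift condition called hyper-stability. Lines and cycles with unit
buffers are exclusion processes. Their mixing times have been determined in many
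regimes when the bulk rates are homogeneous~\cite{GNS,Schmid,SS}, and up to
logarithms for symmetric bulk dynamics with arbitrary
reservoirs~\cite{SchulmanSinclair}. These works use exactly solvable structure
or a reduction to a single random walk, and for their models they are in general
sharper than \eqref{eq:IntroTwoWay}. To the best of my knowledge, no polynomial
bound was known for tandem lines with arbitrary rates, even with unit buffers.

\subsection{Motivating example}
\label{sec:Example}

Take $n$ exponential queues in series, with capacities $s_1,\dots,s_n$. Jobs are
offered to the first queue at rate $\mu_0$ and are lost if it is full. Queue $j$
works at a rate $\mu_j(x_j)$ which is increasing\footnote{The words `increasing'
and `decreasing' are used in the weak sense.} in its content $x_j$ and nonzero
for $x_j\ge1$, and it pauses while queue $j+1$ is full. For $n=2$ this is the
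model of \cite{Leskela,vDvdW}. The number of states is exponential in $n$.

To bound the mixing time one would like to follow two copies which differ by a
single job until the discrepancy leaves the line. The discrepancy drifts
downstream in lightly loaded stretches and upstream in congested ones. It can
therefore be caught where such stretches meet, and the location and strength of
these traps depend on an unknown equilibrium distribution. A proof must also use
the monotonicity of the rates: a single queue whose rates take the values 1 and
2 and push the content away from the middle of the buffer needs a time
exponential in the buffer size to mix.

Working with flows avoids any analysis of the traps. With $B=s_1+\dots+s_n$ and
$\mu_+=\min\{\mu_0,\mu_1(1),\dots,\mu_n(1)\}$, we will obtain
$\tmix=O(nB^2/\mu_+)$ for every such line.

\section{Network flow processes}

\subsection{Markov dynamics}
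\label{sec:Dynamics}

A network with $m$ links is described by its net flow counters $f\in\Z^m$. Let
$\one=(1,\dots,1)$. The feasible counters form a set $\Omega\subset\Z^m$ with
$\Omega+\one=\Omega$. The \emph{flow process} $F$ is the Markov jump process on
$\Omega$ with transitions
\[
 f\mapsto\left\{
 \begin{aligned}
  f+e_i &\quad\text{at rate } \alpha_i(f),\\
  f-e_i &\quad\text{at rate } \beta_i(f),
 \end{aligned}\right.
\]
for each link $i$, where $e_i$ is a unit vector. Jumps out of $\Omega$ have rate
zero, and all rates are invariant under $f\mapsto f+\one$. The generator is
denoted by $\cL$. The network is \emph{one-way} if all $\beta_i$ vanish.

Passing one job across every link leaves all queue lengths as they were. We
therefore define a \emph{state} to be a class $x=f+\Z\one$, and call $f$ a
\emph{representative} of $x$. Functions on the state space $S$ are identified
with shift-invariant functions on $\Omega$. The class $X(t)$ of $F(t)$ is the
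\emph{population process}. Throughout the paper we assume that
\begin{quote}
 $S$ is finite with at least two elements, and $X$ is irreducible.
\end{quote}
The transition kernel and equilibrium distribution of $X$ are denoted by $P_t$
and $\pi$. For states $x,y$ with representatives $f,f'$, let
\[
 d(x,y)=\max_i\,(f'_i-f_i)-\min_i\,(f'_i-f_i),
 \qquad B=\max_{x,y\in S}d(x,y).
\]
Then $d$ is a metric on $S$, a jump covers distance one, and $B\ge1$.

\subsection{Flow monotonicity}

The network is \emph{flow monotone} if for all $f,f'\in\Omega$ and all links $i$,
\begin{equation}
 \label{eq:Monotone}
 f\le f' \text{ and } f_i=f'_i
 \quad\implies\quad
 \alpha_i(f)\le\alpha_i(f') \text{ and } \beta_i(f)\ge\beta_i(f'),
\end{equation}
where vectors are ordered coordinatewise. The rates may depend on the whole
state.

An open line of $n$ queues has links $0,\dots,n$ and queue lengths
$x_j=f_{j-1}-f_j\in\{0,\dots,s_j\}$, where $s_j\ge1$. Thus $m=n+1$ and
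$B=s_1+\dots+s_n$. We call it a \emph{monotone line} if $\alpha_i$ and $-\beta_i$
depend only on $(x_i,x_{i+1})$, increase in $x_i$ and decrease in $x_{i+1}$; the
arguments $x_0$ and $x_{n+1}$ are absent. A monotone line satisfies
\eqref{eq:Monotone}, because the premise gives $x_i\le x_i'$ and
$x_{i+1}\ge x'_{i+1}$. For one-way lines these are the conditions of
\cite[Theorem~3.1]{Leskela}, applied to two copies of the same network. Other
topologies appear in Sec.~\ref{sec:Other}.

\subsection{Marching soldiers coupling}
\label{sec:Marching}

In the marching soldiers coupling \cite{Chen,Leskela} of two copies $F$ and $F'$,
each of the $2m$ jumps is made jointly at the smaller of its two rates. The copy
with the larger rate also makes the jump alone, at the excess rate. By
\eqref{eq:Monotone}, no jump of nonzero rate destroys the relation $F\le F'$. For
an integer $k$, the pair $(F',F+k\one)$ is again a marching soldiers coupling.
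Hence the coupling preserves the relation
\begin{equation}
 \label{eq:Sandwich}
 F\le F'\le F+k\one.
\end{equation}

\subsection{Throughput and flow variance}
\label{sec:Value}

We will use the value function of the Markov reward approach~\cite{vDvdW}. Let
$\bar f=m^{-1}\sum_i f_i$. Then $\cL\bar f$ is a function on $S$. Let $\theta$ be
its mean under $\pi$, and let $g:S\to\R$ solve $\cL g=\theta-\cL\bar f$ with
$\pi(g)=0$. The function $V=\bar f+g$ satisfies
\[
 \cL V=\theta,\qquad V(f+\one)=V(f)+1,\qquad
 V(f)=\lim_{t\to\infty}\big(\E_f\bar F(t)-\theta t\big).
\]
The last formula and Sec.~\ref{sec:Marching} show that $V$ is increasing when the
network is flow monotone. In that case
\begin{equation}
 \label{eq:VBounds}
 \min_i\,(f'_i-f_i)\le V(f')-V(f)\le\max_i\,(f'_i-f_i),
 \qquad f,f'\in\Omega.
\end{equation}

The process $M(t)=V(F(t))-V(F(0))-\theta t$ is a martingale with
$\E M(t)^2=\E\int_0^t\Gamma(X(s))\,ds$, where $\Gamma=\sum_i\Gamma_i$ and
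\[
 \Gamma_i(f)=\alpha_i(f)\big(V(f+e_i)-V(f)\big)^2
            +\beta_i(f)\big(V(f-e_i)-V(f)\big)^2 .
\]
Terms of zero rate are omitted. Since $f_i-V(f)$ is a function on the finite set
$S$, every link $i$ has the same \emph{throughput} and \emph{flow variance},
\[
 \lim_{t\to\infty}\frac{\E_f F_i(t)}{t}=\pi(\alpha_i-\beta_i)=\theta,
 \qquad
 \lim_{t\to\infty}\frac{\Var_f F_i(t)}{t}=\pi(\Gamma)=:\sigma^2 .
\]

Let $A=\sum_i(\alpha_i+\beta_i)$ be the total jump rate and $A_{\max}$ its
maximum. The Cauchy--Schwarz inequality gives
$|\theta|=|\cL V|\le\sqrt{\Gamma A}$. Averaging over $\pi$ and applying it again,
we get
\begin{equation}
 \label{eq:KUR}
 \sigma^2\ge\theta^2/\pi(A).
\end{equation}
This is a case of the kinetic uncertainty relation \cite{DB,Garrahan}. In a
one-way network $\pi(A)=m\theta$, so that $\theta>0$ and $\sigma^2\ge\theta/m$.

\subsection{Mixing time}

Write $\|\cdot\|$ for the total variation distance, and let
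\[
 \tmix(\varepsilon)=\inf\big\{t:\ \max_x\|P_t(x,\cdot)-\pi\|\le\varepsilon\big\},
 \qquad \tmix=\tmix(1/4).
\]
To treat typical initial states we also use the distance from a state to
equilibrium,
\[
 w(x)=\Big(\sum_y\pi(y)\,d(x,y)^2\Big)^{1/2}.
\]
Note that $w\le B$ and $d(x,y)\le w(x)+w(y)$.

\section{Mixing of flow-monotone networks}

\subsection{Two-way flows}

The next theorem is the main result. Its second part allows us to replace the
diameter $B$ by the size of the equilibrium fluctuations when the initial state
is typical.

\begin{theorem}
\label{the:TwoWay}
Consider a flow-monotone network as in Sec.~\ref{sec:Dynamics}, with
$\sigma^2>0$. Fix $0<\varepsilon<1$, and for $W\ge1$ let
\[
 T(W)=5000\,\frac{W^2}{\sigma^2}\,\log^2\frac{15mB}{\varepsilon}.
\]
\begin{enumerate}[(a)]
\item The mixing time satisfies $\tmix(\varepsilon)\le T(B)$.
\item There is an absolute constant $C$ such that for every $W\ge1$,
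\[
 \sum_x\pi(x)\,\|P_{T(W)}(x,\cdot)-\pi\|
 \le\varepsilon+CmB^5\big(1+A_{\max}T(W)\big)\,\pi(w>W).
\]
\end{enumerate}
\end{theorem}

The proof keeps the counters of two copies ordered and measures the lead of the
upper copy by $V$. The copies move independently on links where their counters
differ, as in Lacoin's coupling of symmetric exclusion processes~\cite{Lacoin}.
If the fluctuations of $V$ come from those links, then the lead fluctuates and is
absorbed at zero. The difficulty is that they could come instead from links where
the copies move together. We construct a function $\psi$ on $S$ which in that
event is larger in the lower copy than in the upper one. This cannot happen on
average if the two populations have the same distribution, which we arrange by
tossing a coin to decide which copy is on top.

\begin{proof}
Fix $W\ge1$ and let $G=\{x\in S:w(x)\le W\}$. For part (a) we take $W=B$, so that
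$G=S$.

\medskip\noindent\emph{Step 1: The coupling.}
Given states $x,y$, choose representatives $f\le f'$ with $\min_i(f'_i-f_i)=0$.
They are unique up to a common shift. Define the \emph{lead}
\[
 \rho(x,y)=V(f')-V(f)\in[0,d(x,y)].
\]
Call link $i$ \emph{tight} if $f_i=f'_i$, and \emph{slack} otherwise. Let the two
copies make the moves of the marching soldiers coupling on tight links, and jump
separately at their own rates on slack links. Every move leaves the counters
ordered: on a tight link by \eqref{eq:Monotone}, and on a slack link because the
gap is at least one. Passing to classes defines a Markov process $(X,Y)$ on
$S\times S$, both components of which have kernel $P_t$. Let $\cG$ be its
generator.

Fix $(x,y)$. In what follows, $\sum r\,(\cdots)$ denotes a sum over the moves
available at $(x,y)$, weighted by their rates $r>0$. For a given move, let $u$
and $u'$ be the increments of $V$ in the lower and upper copy, and let $z=u'-u$.
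Let $\ell\in\{0,1\}$ be the smallest gap between the counters after the move. The
new lead is $\rho+z-\ell\ge0$. By \eqref{eq:VBounds}, $u$ and $u'$ both lie in
$[0,1]$ or both lie in $[-1,0]$. Together with $\cL V=\theta$ this gives
\begin{equation}
 \label{eq:Moves}
 |u|\le1,\qquad |z|\le1,\qquad \sum r z=0,\qquad \sum r u^2=\Gamma(x).
\end{equation}
Put $q=z^2/(\rho+|z|)$, with $q=0$ when $z=0$, and
\[
 Q=\sum r q,\qquad R=\sum r\ell .
\]
Note that $\cG\rho=-R\le0$. We will twice use the inequality
\begin{equation}
 \label{eq:Young}
 |z|\,v\le\frac{\rho v^2}{4k}+2kq,\qquad 0\le v\le k,\quad k>0.
\end{equation}
If $0<|z|\le\rho$, it follows from $|z|v\le\rho v^2/(4k)+kz^2/\rho$ and
$z^2/\rho\le2q$. If $|z|>\rho$, it follows from $|z|\le2q$.

\medskip\noindent\emph{Step 2: A concave function of the lead.}
Let $K=15B$ and $\Theta(s)=s\log(K/s)$, with $\Theta(0)=0$. Since
$K\ge e^2(B+1)$, on $(0,B+1]$ we have
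\[
 2s\le\Theta(s)\le K,\qquad \Theta'(s)\ge1,\qquad \Theta''(s)=-1/s .
\]
If $\rho>0$, then Taylor's formula yields for every move
\[
 \Theta(\rho+z-\ell)\le\Theta(\rho+z)-\ell
 \le\Theta(\rho)+\Theta'(\rho)z-q/2-\ell .
\]
If $\rho=0$, then $z\ge\ell\ge0$ for every move, and $\sum rz=0$ forces
$z=\ell=0$. In both cases
\begin{equation}
 \label{eq:Concave}
 \cG\,\Theta(\rho)\le-Q/2-R .
\end{equation}

\medskip\noindent\emph{Step 3: The function $\psi$.}
Define $h_i:S\to\R$ by $h_i=f_i-V-c_i$, with the constant $c_i$ chosen so that
$\pi(h_i)=0$. For the representatives of Step~1,
\begin{equation}
 \label{eq:h}
 h_i(y)-h_i(x)=(f'_i-f_i)-\rho(x,y).
\end{equation}
Both $f'_i-f_i$ and $\rho$ lie in $[0,d(x,y)]$. Hence
$|h_i(y)-h_i(x)|\le d(x,y)$, and averaging over $y$ gives $|h_i|\le w$. Let
\[
 \psi=\sum_i\Gamma_i h_i .
\]
We claim that
\begin{equation}
 \label{eq:Psi}
 \psi(x)-\psi(y)\ge\tfrac12\rho\,\Gamma(x)-7W^2Q,\qquad x,y\in G.
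\end{equation}
Writing $i$ for the link of a move, we have
\[
 \psi(x)-\psi(y)=\sum r\,\big(u^2h_i(x)-u'^2h_i(y)\big).
\]
For $x,y\in G$ we have $\rho\le2W$, and so $z^2=(\rho+|z|)q\le3Wq$. On a tight
link $h_i(x)=h_i(y)+\rho$ by \eqref{eq:h}. Applying \eqref{eq:Young} with $v=|u|$
and $k=W$, we get
\begin{align*}
 u^2h_i(x)-u'^2h_i(y)
 &=\rho u^2-(2uz+z^2)h_i(y)\\
 &\ge\rho u^2-2W|u||z|-Wz^2
 \ \ge\ \tfrac12\rho u^2-7W^2q .
\end{align*}
On a slack link only one copy moves, so that $u^2+u'^2=z^2$, and
\[
 u^2h_i(x)-u'^2h_i(y)\ge-Wz^2\ge\tfrac12\rho u^2-2Wz^2
 \ge\tfrac12\rho u^2-6W^2q .
\]
Summing over the moves and using \eqref{eq:Moves} proves \eqref{eq:Psi}.

\medskip\noindent\emph{Step 4: Replacing $\Gamma$ by its mean.}
Let $\lambda=\sigma^2/(4W^2)$, let $\zeta$ be an independent exponential time of
rate $\lambda$, and define
\[
 \chi(x)=\E_x M(\zeta)^2=\int_0^\infty e^{-\lambda t}P_t\Gamma(x)\,dt .
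\]
Then $\cL\chi=\lambda\chi-\Gamma$ and $\pi(\chi)=4W^2$. Run the marching soldiers
coupling from the representatives of Step~1. By \eqref{eq:Sandwich} and
\eqref{eq:VBounds}, $V(F')-V(F)$ stays in $[0,d(x,y)]$. The two martingales thus
differ by at most $d(x,y)$ at all times, and Minkowski's inequality gives
$|\sqrt{\chi(x)}-\sqrt{\chi(y)}|\le d(x,y)$. Taking $L^2(\pi)$ norms in $y$, we
obtain
\begin{equation}
 \label{eq:Chi}
 \big|\sqrt{\chi(x)}-2W\big|\le w(x),\qquad x\in S .
\end{equation}

Now let $x\in G$. Write $\chi=\chi(x)$, and let $\chi_+$ be the value of $\chi$
in the lower copy after a move. Then $W^2\le\chi\le9W^2$ and
$\chi_+\le(3W+1)^2\le16W^2$. With $v=|\chi_+-\chi|$, and using $\sum rz=0$, we
find
\begin{align*}
 \cG(\rho\chi^2)
 &=\sum r\,\big((\rho+z-\ell)\chi_+^2-\rho\chi^2\big)\\
 &=2\rho\chi\,\big(\lambda\chi-\Gamma(x)\big)
   +\sum r\,\big(\rho v^2+z(\chi_+^2-\chi^2)-\ell\chi_+^2\big).
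\end{align*}
By \eqref{eq:Young} with $k=16W^2$,
\[
 |z|\,|\chi_+^2-\chi^2|\le25W^2|z|v\le\rho v^2+800W^4q .
\]
Therefore
\begin{equation}
 \label{eq:Mean}
 \cG(\rho\chi^2)\ge\tfrac12\sigma^2W^2\rho-18W^2\rho\,\Gamma(x)
 -800W^4Q-256W^4R .
\end{equation}

\medskip\noindent\emph{Step 5: A Lyapunov inequality.}
Let $\kappa=5000$ and
\[
 H(x,y)=\kappa W^2\,\Theta(\rho)-2W^{-2}\rho\,\chi(x)^2 .
\]
On $G\times G$, inequalities \eqref{eq:Mean} and \eqref{eq:Psi} give
\[
 \sigma^2\rho\le2W^{-2}\cG(\rho\chi^2)+72\big(\psi(x)-\psi(y)\big)
 +2104W^2Q+512W^2R .
\]
By \eqref{eq:Concave}, the last two terms add up to at most
$-\kappa W^2\cG\,\Theta(\rho)$. Using also $\Theta(\rho)\ge2\rho$ and
$\chi^2\le81W^4$, we conclude that on $G\times G$,
\begin{equation}
 \label{eq:Lyapunov}
 \cG H\le-\sigma^2\rho+72\big(\psi(x)-\psi(y)\big),
 \qquad \kappa W^2\rho\le H .
\end{equation}

Below, $C$ denotes an absolute constant whose value may change. If $G\ne S$, then
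$W<B$, and \eqref{eq:Chi} gives $\chi\le9B^2$ on $S$. Hence $|H|\le CB^5$ and
$|\cG H|\le CB^5A_{\max}$. Moreover $\Gamma\le A_{\max}$, so that
$\sigma^2\le A_{\max}$ and $|\psi|\le BA_{\max}$. The two inequalities in
\eqref{eq:Lyapunov} thus remain true outside $G\times G$ if we add
$CB^5A_{\max}$ and $CB^5$ to their respective right sides.

\medskip\noindent\emph{Step 6: Symmetrization.}
For (a), fix $x_0,y_0\in S$ and start $(X,Y)$ at $(x_0,y_0)$ or $(y_0,x_0)$, with
probability $1/2$ each. For (b), start it from $\pi\otimes\pi$. In both cases
$X(t)$ and $Y(t)$ have the same distribution, and each lies outside $G$ with
probability $p=\pi(w>W)$, which is zero in case (a). Let
\[
 D(t)=\E\rho(X(t),Y(t)),\qquad \eta(t)=\E H(X(t),Y(t)).
\]
The terms containing $\psi$ cancel in expectation, and Step~5 yields
\begin{equation}
 \label{eq:ODE}
 \eta'\le-\sigma^2D+CB^5A_{\max}\,p,
 \qquad \kappa W^2D\le\eta+CB^5p .
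\end{equation}
Let $\delta=\varepsilon/m$ and $\Lambda=\log(K/\delta)$, so that
$T=T(W)=\kappa W^2\Lambda^2/\sigma^2$. We show that
\begin{equation}
 \label{eq:D}
 D(T)\le\delta+CB^5(1+A_{\max}T)\,p .
\end{equation}
We may assume that $D(T)>\delta$. Since $\cG\rho\le0$, we then have $D>\delta$ on
$[0,T]$. On this interval Jensen's inequality gives
$\eta\le\kappa W^2\Theta(D)\le\kappa W^2\Lambda D$, and hence
\[
 \eta'\le-(\Lambda/T)\,\eta+CB^5A_{\max}\,p .
\]
Because $\eta(0)\le\kappa W^2K$ and $Ke^{-\Lambda}=\delta$, it follows that
$\eta(T)\le\kappa W^2\delta+CB^5A_{\max}Tp$. The second inequality in
\eqref{eq:ODE} now gives \eqref{eq:D}.

Finally, \eqref{eq:h} shows that
\[
 1(x\ne y)\le\sum_i(f'_i-f_i)=m\rho(x,y)+\sum_i\big(h_i(y)-h_i(x)\big).
\]
The last sum also cancels in expectation, so that
$\pr(X(T)\ne Y(T))\le mD(T)$. Conditioning on the initial pair, we get
\[
 \E\,\big\|P_T(X(0),\cdot)-P_T(Y(0),\cdot)\big\|\le mD(T).
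\]
In case (a) this says that $\|P_T(x_0,\cdot)-P_T(y_0,\cdot)\|\le\varepsilon$ for
all $x_0,y_0$. Both claims now follow from \eqref{eq:D} and
$\pi=\sum_y\pi(y)P_T(y,\cdot)$.
\end{proof}

\subsection{One-way flows}

For one-way networks, Theorem~\ref{the:TwoWay} and \eqref{eq:KUR} give
\eqref{eq:IntroOneWay} up to logarithms. A different coupling removes them.

\begin{theorem}
\label{the:OneWay}
Every flow-monotone one-way network as in Sec.~\ref{sec:Dynamics} satisfies
\[
 \tmix\le2^{14}\,\frac{mB^2}{\theta}.
\]
\end{theorem}

We play one equilibrium trajectory twice, once slightly too fast and once with a
head start, and trap a second copy between the two until they meet. Several known
ideas enter here: the monotonicity of event counts in the underlying
clocks~\cite{GY}, the comparison of a deterministic monotone system with its time
shifts~\cite{Middleton}, and coupling by a change of measure~\cite{ATW}. Schmid
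and Sly~\cite{SS} used a time shift of small cost in total variation, together
with estimates for last passage percolation, for the homogeneous one-way
exclusion process on a cycle.

\begin{proof}
Let $T=2^{14}mB^2/\theta$ and $\varepsilon=2^{-10}/(mB)$. Fix a state $x$ with
representative $f'$. Draw a second state from $\pi$, and choose its
representative $f$ so that $f\le f'\le f+B\one$.

\medskip\noindent\emph{Step 1: The equilibrium trajectory.}
Let $N_i$ be unit Poisson processes, independent of each other and of $f$. For
$\tau\in\R_+^m$ put $\Phi(\tau)=(f_i+N_i(\tau_i))_i$, and let
$v_i(\tau)=\alpha_i(\Phi(\tau))$ whenever $\Phi(\tau)\in\Omega$. For such
arguments, \eqref{eq:Monotone} gives
\begin{equation}
 \label{eq:Cooperative}
 \tau\le\tau'\text{ and }\tau_i=\tau'_i
 \quad\implies\quad v_i(\tau)\le v_i(\tau').
\end{equation}
Let $\tau(t)$ solve $\dot\tau_i=v_i(\tau)$ with $\tau(0)=0$, where a dot denotes a
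right derivative. Then $F(t)=\Phi(\tau(t))$ is the flow process started at $f$
\cite[Chapter~6]{EK}, and its class has distribution $\pi$ at all times.

Let $\Delta=\inf\{t:F(t)\ge f'\}$. Before time $\Delta$, some coordinate of $F-f$
is at most $B-1$, and hence all of them are at most $2B-1$. By \eqref{eq:VBounds},
$V(F(t\wedge\Delta))-V(f)\le2B$. Optional stopping of $M$ gives
$\theta\E\Delta\le2B$, so that
\begin{equation}
 \label{eq:Delta}
 \pr(\Delta>\varepsilon T)\le\frac{2B}{\varepsilon\theta T}=\frac18 .
\end{equation}

\medskip\noindent\emph{Step 2: The trapped copy.}
Define
\[
 \tau^-(t)=\tau((1+\varepsilon)t),\qquad \tau^+(t)=\tau(t+\Delta).
\]
Let $\gamma_i$ be the $(f'_i-f_i)$-th point of $N_i$, with $\gamma_i=0$ if
$f'_i=f_i$. Then $\Phi(\gamma)=f'$ and $\tau^-(0)\le\gamma\le\tau^+(0)$. Define
$\tau^*$ by $\tau^*(0)=\gamma$ and
\[
 \dot\tau^*_i=
 \begin{cases}
  v_i(\tau^*), &\tau^*_i>\tau^-_i,\\
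  \max\{v_i(\tau^*),\,(1+\varepsilon)v_i(\tau^-)\}, &\tau^*_i=\tau^-_i .
 \end{cases}
\]
The speeds change only when $\tau^-$ or $\tau^*$ reaches a Poisson point, or when
some $\tau_i^-$ catches up with $\tau_i^*$. Between two events of the first kind
there are at most $m$ of the second. Thus $\tau^*$ is defined piece by piece, with
finitely many linear pieces in bounded time. By construction $\tau^-\le\tau^*$,
and so \eqref{eq:Cooperative} gives
\begin{equation}
 \label{eq:Speed}
 v_i(\tau^*)\le\dot\tau_i^*\le(1+\varepsilon)\,v_i(\tau^*).
\end{equation}
Since $\tau^-\le\tau^*$, the construction up to time $t$ uses each $N_i$ only on
$[0,\tau^*_i(t)]$. It makes no use of $\Delta$ or $\tau^+$. By the memoryless
property, $Z(t)=\Phi(\tau^*(t))$ is therefore a counting process started at $f'$,
with no simultaneous jumps and with intensities $\dot\tau_i^*$ in the filtration
of the construction. By \eqref{eq:Speed} it stays in $\Omega$.

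We claim that $\tau^*\le\tau^+$ on $[0,\Delta/\varepsilon]$. As the paths are
piecewise linear, it suffices to show that $\dot\tau^*_i\le\dot\tau^+_i$ at any
time $t<\Delta/\varepsilon$ at which $\tau^*\le\tau^+$ and $\tau^*_i=\tau^+_i$. If
also $\tau^-_i=\tau^*_i$ at this time, then $\tau_i$ is constant on the
nondegenerate interval $[(1+\varepsilon)t,t+\Delta]$, so that $v_i(\tau^-)=0$.
Hence in either case of the definition $\dot\tau^*_i=v_i(\tau^*)$. By
\eqref{eq:Cooperative} this is at most $v_i(\tau^+)=\dot\tau_i^+$, as claimed.

At time $\Delta/\varepsilon$ we have $\tau^-=\tau^+$, and therefore
$\tau^*=\tau^-$. From then on $\tau^*$ and $\tau^-$ move together. Thus
$Z(T)=F((1+\varepsilon)T)$ on the event $\Delta\le\varepsilon T$. By
\eqref{eq:Delta}, the distribution of the class of $Z(T)$ is within $1/8$ of
$\pi$.

\medskip\noindent\emph{Step 3: The cost of the extra speed.}
By \eqref{eq:Speed}, the intensities of $Z$ have the form $s_i(t)\alpha_i(Z(t))$
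with $1\le s_i\le1+\varepsilon$. By Girsanov's formula for counting processes
\cite[Chapter~VI]{Bremaud}, the relative entropy of the law of $Z$ on $[0,T]$ with
respect to that of the flow process started at $f'$ is at most
\[
 \E\int_0^T\sum_i\alpha_i(Z)\,(s_i\log s_i-s_i+1)\,dt
 \le\frac{\varepsilon^2}{2}\sum_i\E\big(Z_i(T)-f'_i\big).
\]
Since $V$ is increasing, the drift of $V(Z)$ is at most $(1+\varepsilon)\theta$.
By \eqref{eq:VBounds},
\[
 \E\big(Z_i(T)-f'_i\big)\le\E\big(V(Z(T))-V(f')\big)+B
 \le(1+\varepsilon)\theta T+B\le4\theta T .
\]
Pinsker's inequality now shows that the distribution of the class of $Z(T)$ is
within $\varepsilon\sqrt{m\theta T}=1/8$ of $P_T(x,\cdot)$. Hence
$\|P_T(x,\cdot)-\pi\|\le1/4$.
\end{proof}

\section{Applications}

\subsection{Mixing and exact sampling in tandem lines}

We return to the example of Sec.~\ref{sec:Example}. The throughput in our bounds
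is unknown, but flow ordering bounds it from below.

\begin{theorem}
\label{the:Line}
Consider a monotone line of $n$ queues with total capacity $B$, in which every
feasible forward jump has rate at least $\mu_+>0$.
\begin{enumerate}[(a)]
\item If the line is one-way, then $\theta\ge\mu_+/4$ and
\[
 \tmix\le2^{16}(n+1)B^2/\mu_+ .
\]
If all rates are at most $\mu_{\max}$, then monotone coupling from the past
returns an exact sample from $\pi$ after an expected number
$O\big((\mu_{\max}/\mu_+)\,n^2B^2\log(2B)\big)$ of link updates.
\item If all capacities equal one and all backward rates are at most
$\mu_-<\mu_+$, then
\[
 \tmix=O\Big(\frac{\mu_+}{(\mu_+-\mu_-)^2}\;n^3\log^2(2n)\Big).
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Forward jumps can empty the line and refill it in any way, so the line is
irreducible. Put $\mu_-=0$ in case (a). Consider a reference line with unit
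capacities, forward rate $\mu_+$ on the inner links, forward rate
$(\mu_++\mu_-)/2$ on links $0$ and $n$, and backward rate $\mu_-$ on all links.
The total rate out of a state $x$ minus the total rate into it is
\[
 (\mu_+-\mu_-)\big[(\tfrac12-x_1)+(x_1-x_n)+(x_n-\tfrac12)\big]=0 .
\]
Its equilibrium is thus uniform, and its throughput is $(\mu_+-\mu_-)/4$.

We compare the lines as in \cite[Theorem~3.1]{Leskela}. Let $f$ be the counters
of the reference line and $f'$ those of the given line. If $f\le f'$ and
$f_i=f'_i$, then $x_i\le x'_i$ and $x_{i+1}\ge x'_{i+1}$. A forward jump on link
$i$ which is feasible in the reference line is then feasible in the given line,
with at least the same rate. In case (b), a backward jump which is feasible in
the given line is feasible in the reference line, with at least the same rate.
The marching soldiers coupling of the two lines, started empty, therefore
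preserves $f\le f'$. Hence $\theta\ge(\mu_+-\mu_-)/4$.

The mixing bound in (a) now follows from Theorem~\ref{the:OneWay}. In case (b),
$\pi(A)\le m(\theta+2\mu_-)$, and \eqref{eq:KUR} gives
\[
 \sigma^2\ge\frac{\theta^2}{m(\theta+2\mu_-)}
 \ge\frac{(\mu_+-\mu_-)^2}{32m\mu_+},
\]
so that Theorem~\ref{the:TwoWay} applies with $B=n$.

For sampling, perform updates at total rate $(n+1)\mu_{\max}$. An update picks a
uniform link $i$ and a uniform $U\in(0,\mu_{\max})$, and moves a job across link
$i$ if $U<\alpha_i(x)$. Suppose that $x\le x'$ coordinatewise. Then
$\alpha_i(x)>\alpha_i(x')$ requires $i<n$ and $x_{i+1}<x'_{i+1}$, and
$\alpha_i(x)<\alpha_i(x')$ requires $i>0$ and $x_i<x'_i$. Updates thus preserve
the order of populations. Let $X^0$ and $X^1$ start from the empty and the full
line, and write $|x|=\sum_jx_j$. By submultiplicativity of
$\max_{x,y}\|P_t(x,\cdot)-P_t(y,\cdot)\|$,
\[
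 \pr\big(X^0(t)\ne X^1(t)\big)\le\E|X^1(t)|-\E|X^0(t)|
 \le B\,2^{-\lfloor t/\tmix\rfloor}.
\]
The mean coalescence time is therefore $O(\tmix\log(2B))$. The expected work of
monotone coupling from the past is at most a constant times the expected number
of updates until coalescence~\cite{PW}, which proves the claim.
\end{proof}

\subsection{Lines which attain the bound}

\begin{theorem}
\label{the:Sharp}
For every even $m\ge2$ there are irreducible one-way monotone lines with $m$
links and arbitrarily large $B$ for which
\[
 \tmix\ge10^{-5}\,\frac{mB^2}{\theta}\ge10^{-5}\,\frac{B^2}{\sigma^2}.
\]
\end{theorem}

\begin{proof}
We place a large buffer between two lines with very regular flows. Let $m=2k$ and
$n=2k-1$, and let $b$ be a large integer. Give queue $k$ capacity $8kb$ and the
other queues capacity $2b$, so that $B\le12kb$. Put $y_0=y_k=y_{2k}=0$, and
$y_j=x_j-b$ for the remaining $j$. Let a feasible forward jump on link $i$ have
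rate
\[
 \alpha_i=3b+y_i-y_{i+1}\in[b,5b].
\]
This is a monotone line, and $\theta\ge b/4$ by Theorem~\ref{the:Line}. Start it
with $y=0$ and with $x_k=2kb$ or $x_k=6kb$. Let $\zeta$ be the first time at which
some queue is empty or full, and let $T=k^3b/60$.

Before time $\zeta$, the drift of $y_j$ is $y_{j-1}-2y_j+y_{j+1}$ for
$j\ne0,k,2k$. This discrete Dirichlet Laplacian is negative definite. The jumps of
$y$ are bounded and their total rate is at most $10kb$. With $|y|$ the Euclidean
norm, it follows that
\[
 \cL|y|^4\le-c_1|y|^4+c_2b\,(|y|^2+1)\le c_3b^2,
\]
where $c_1,c_2,c_3>0$ depend only on $k$. By optional stopping, the probability
that some $|y_j|$ reaches $b$ by time $T\wedge\zeta$ is at most $c_3T/b^2$. This
is below $1/10$ for large $b$.

Before time $\zeta$ we also have
$\sum_{i<k}\alpha_i=\sum_{i\ge k}\alpha_i=3kb$. Hence
\[
 \phi=\frac1k\Big(\sum_{i<k}f_i-\sum_{i\ge k}f_i\Big)-(k-1)b
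 =x_k+\sum_{j}\Big(1-\frac{|j-k|}{k}\Big)y_j ,
\]
stopped at $\zeta$, is a martingale with predictable quadratic variation
$(6b/k)(t\wedge\zeta)$. By Doob's inequality, the probability that it moves by
$kb$ or more by time $T$ is at most $6T/(k^3b)=1/10$. Note that
$|\phi-x_k|<kb$. Thus with probability at least $4/5$ we have $\zeta>T$, and $x_k$
stays in $(0,4kb)$ or in $(4kb,8kb)$ according to its initial value.

The two distributions at time $T$ are therefore at distance at least $3/5$, so
that $\tmix\ge T$. Since $mB^2/\theta\le1152k^3b=69120\,T$, the first inequality
follows. The second follows from $\sigma^2\ge\theta/m$.
\end{proof}

\subsection{Other topologies}
\label{sec:Other}

\subsubsection{Fork--join networks}

Let the links be $m$ servers at the vertices of a directed graph which is
connected when directions are ignored. Each edge $(i,j)$ is a buffer with content
$x^\circ_{ij}+f_i-f_j\in\{0,\dots,s_{ij}\}$, where $x^\circ$ is fixed. A service
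removes a job from every incoming buffer and adds one to every outgoing buffer.
If each service rate increases in the incoming contents, decreases in the
outgoing contents and depends on nothing else, then \eqref{eq:Monotone} holds.
Moreover, $B$ is at most the diameter of the undirected graph with edge lengths
$s_{ij}$. Theorem~\ref{the:OneWay} applies whenever the network is irreducible.

An instance is restricted solid-on-solid growth on a connected graph with
$m\ge2$ vertices and maximum degree $k$. Here $|f_i-f_j|\le1$ on every edge, and
$f_i$ grows at an arbitrary rate $\mu_i\ge1$ when this constraint permits. Every
state leads to the flat state and can be built from it, so the process is
irreducible. A blocked vertex has a neighbor one level below it. Hence blocked
vertices contribute at most half of $U=\sum_i(2k)^{-f_i}$, and $\cL U\le-U/4$.
Jensen's inequality gives $\theta\ge1/(4\log(2k))$. On the torus $(\Z/L\Z)^\nu$ of
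fixed dimension $\nu$ we conclude that the surface, taken up to vertical shifts,
mixes in time $O(L^{\nu+2})$.

\subsubsection{Cycles with two-way flows}

Consider a cycle of $n$ unit buffers holding $n/2$ jobs, with a fixed forward rate
$p\in(1/2,1]$ and backward rate $1-p$. This is the asymmetric exclusion process on
a ring. It is flow monotone for the same reason as a line, and $\pi$ is uniform.
Its flow variance was computed in \cite{DM}; see also \cite[Eq.~(71)]{PM}, which
gives $n^2\sigma^2$. With $\xi=(1-p)/p$,
\[
 \sigma^2=\frac{2(2p-1)}{n(n-1)}\sum_{j=1}^{n/2}j^2\,\frac{1+\xi^j}{1-\xi^j}\,
 \binom{n}{n/2+j}^{2}\binom{n}{n/2}^{-2}.
\]
The terms with $j\le\sqrt n$ show that $\sigma^2\ge c\,n^{-1/2}$, with $c>0$
depending on $p$. By Hoeffding's inequality for sampling without replacement, all
partial sums of $x_j-\frac12$ are $O(\sqrt{n\log n})$ outside a set of
$\pi$-measure $n^{-20}$. Hence $\pi(w>W)\le n^{-20}$ for some
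$W=O(\sqrt{n\log n})$. Theorem~\ref{the:TwoWay}(b) with $\varepsilon=1/n$ now
shows that, from all but a vanishing fraction of the initial states, the distance
to equilibrium is $o(1)$ at a time
\[
 O\big(n^{3/2}\log^3n\big).
\]
For the worst initial state, the order $n^{3/2}$ is proved in \cite{SS} for $p=1$
and stated there as a conjecture for $p<1$. The general bound thus gives the
predicted exponent, but only for typical initial states.

\section{Conclusions}

For finite irreducible networks whose states are the flow counters up to a common
shift, flow monotonicity bounds the mixing time in terms of the number of links,
the diameter and the flow variance, provided that the variance is nonzero. For
one-way networks the worst-case order is $mB^2/\theta$. The conditions which allow
a tandem line to be compared with a reference model thus also guarantee that its
own equilibrium can be sampled in time polynomial in its capacity and rate ratio.

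Networks with random routing, in which several links compete for the same job, are
not covered. It also remains open whether the logarithms in
Theorem~\ref{the:TwoWay}(a) can be removed, and what the worst-case order is for
lines with unit buffers, since the examples of Theorem~\ref{the:Sharp} need large
ones.

\end{document}
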